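# The Minimax Exponent of Discounted Reinforcement Learning with a Linear $Q^\star$

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearity of the optimal action-value function $Q^\star$ in $d$ known features is one of the most basic assumptions in reinforcement learning (RL). Published hardness results for it require either exponentially many actions or a fixed horizon, which leaves open the discounted problem with few actions. We determine the sample complexity of this problem up to an absolute additive constant in the exponent of $d$. Fix the number of actions $A\ge2$ and the discount factor $\gamma\ge1/2$, and let $\beta=\log A/\log(1/\gamma)$. For every accuracy $\epsilon\le d^{-1/2}$, the minimax number of samples lies between $d^{\beta/2-1-o(1)}\epsilon^{-2}$ and $\tilde O(d^{\beta/2+3}\epsilon^{-2})$. The upper bound uses only episodes from the initial state. The lower bound holds even with a generative model. In particular, two actions, constant accuracy and polynomially many features can force $2^{\Omega(1/(1-\gamma))}$ samples. Finally, we extend the lower bound to a linear optimal state-value function with polynomially many actions.

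## 1 Introduction

Value-based RL represents $Q^\star$ with a small number of parameters, in the hope that learning will then require few samples. The simplest test of this hope is to assume that $Q^\star$ is exactly linear in $d$ features, and nothing else. Weisz, Amortila and Szepesvári [15] showed that exponentially many samples may be needed, but their construction has exponentially many actions. Weisz, Szepesvári and György [17] reduced the number of actions to a polynomial and proved a lower bound of $2^{\Omega(\min\{d^{1/4},\sqrt H\})}$ for a fixed horizon $H$.

Two questions are left open in [17]. First, the construction needs delayed rewards to keep their weight, so it does not cover discounting. Second, it does not address a fixed number of actions with stochastic transitions. For deterministic transitions, the TensorPlan algorithm [16, 17] has a polynomial query cost whose degree depends on $A$ but not on the horizon. These results leave room for a discounted learner whose cost has degree independent of $\gamma$.

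We show that no such learner exists, and we identify the degree. It is governed by

$$\beta=\frac{\log A}{\log(1/\gamma)},$$

which is of order $\log A/(1-\gamma)$. We prove three results.

- **An upper bound without a simulator.** An $\epsilon$-optimal policy can be learned from $\tilde O\big(d^3\epsilon^{-2}(9\min\{\sqrt d,1/\epsilon\})^\beta\big)$ transitions of ordinary episodes (Section 4).

- **A matching lower bound for every $A\ge2$.** The factor $\min\{\sqrt d,1/\epsilon\}^\beta$ is necessary, including the leading constant in its exponent. This holds with a generative model, and even if only the first action is requested. It answers both questions above for discounted problems (Section 5).

- **An extension to state values.** The same leading exponent is a lower bound when $V^\star$ is linear, once $A$ is a large enough polynomial in $\beta\log d$ (Section 6).

## 2 Preliminaries

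**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$. Logarithms are natural, and $C$ denotes an absolute constant.

**Discounted MDPs.** A Markov decision process (MDP) has a finite state space of arbitrary size, actions $[A]$ with $A\ge2$, a transition kernel $P$, random rewards in $[-1,1]$ with means $r(s,a)$, and an initial state $s_1$. Throughout, $\gamma\in[1/2,1)$, so that $\beta\ge1$ and $A\le2^\beta$.

**Value functions.** We normalize values to lie in $[-1,1]$:

$$V^\pi(s)=(1-\gamma)\,\mathbb E^\pi_s\sum_{t\ge1}\gamma^{t-1}r_t .$$

The optimal action-value function is the unique solution of

$$Q(s,a)=(1-\gamma)r(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q(s',a'),\tag{1}$$

and $V^\star(s)=\max_aQ^\star(s,a)$. For $\epsilon\in(0,1)$, a possibly nonstationary policy $\pi$ is $\epsilon$-optimal if $V^\pi(s_1)\ge V^\star(s_1)-\epsilon$.

**Assumption 2.1 (Linear $Q^\star$).** There are features $\phi(s,a)\in\mathbb R^d$, with $d\ge2$ and $\|\phi(s,a)\|_2\le1$, such that $Q^\star(s,a)=\langle\phi(s,a),\theta^\star\rangle$ for all $(s,a)$. The unknown vector satisfies $\|\theta^\star\|_2\le B$ for a known $B\ge1$.

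Let $\pi_\theta(s)$ be the smallest action maximizing $\langle\phi(s,a),\theta\rangle$. The class $\Pi=\{\pi_\theta:\theta\in\mathbb R^d\}$ contains an optimal policy.

**Access models.** With *episodic access*, the learner runs episodes from $s_1$ and stops them when it wishes. It sees the features of all actions at the states it visits. With a *generative model*, it knows the whole feature map and may sample a reward and a next state at any pair $(s,a)$. In both models we count sampled transitions. The second model can simulate the first.

## 3 A Refresher on Lookahead and Extrapolation

### 3.1 Lookahead

Applying the Bellman optimality operator $h$ times shrinks a value error by $\gamma^h$ [5]. The number of action sequences to examine grows as $A^h=(\gamma^{-h})^\beta$. Shrinking an error by a factor $K$ in this way therefore costs about $K^\beta$. This is the origin of the lower bounds of order $\epsilon^{-\beta}$ for planning without features [3, 9].

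### 3.2 Least-Squares Extrapolation

A least-squares fit on a Kiefer–Wolfowitz design [10] amplifies errors in its targets by at most $\sqrt d$ [11]. Lookahead targets can be fitted on such a design [13], and deep enough lookahead offsets the expansion caused by a fit [18]. The two effects balance when $\gamma^{-h}\approx\sqrt d$, which suggests a cost of $d^{\beta/2}$.

This calculation leaves two difficulties. An episodic learner can neither compute a design on the state-action space nor return to its points. More seriously, exact realizability might allow a much cheaper method, as it does for deterministic transitions. The next two sections address these points in turn.

## 4 Learning from Episodes with Lookahead

### 4.1 Fitted Lookahead over Plans

We place the design on distributions of state-action pairs. A distribution can be revisited by replaying the policy that produced it.

Fix a depth $h\ge2$. A *plan* is a sequence $\omega=(\pi_1,\dots,\pi_j)$ of policies in $\Pi$, where $\pi_i$ acts at times $(i-1)h+1,\dots,ih$. We write $\omega\pi$ for $\omega$ extended by $\pi$. With the convention $r_0=0$, define

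$$q(\omega)=\mathbb E^\omega Q^\star(s_{jh},a_{jh}),\qquad R(\omega,\pi)=(1-\gamma)\,\mathbb E^{\omega\pi}\sum_{t=0}^{h-1}\gamma^tr_{jh+t}.$$

For the empty plan, set $q(\emptyset)=\gamma V^\star(s_1)$.

By (1), $Q^\star(s_t,a_t)$ is at least the conditional expectation of $(1-\gamma)r_t+\gamma Q^\star(s_{t+1},a_{t+1})$. Equality holds when $\pi_{\theta^\star}$ chooses $a_{t+1}$. Applying this $h$ times gives, for every plan including the empty one,

$$q(\omega)=\max_{\pi\in\Pi}\big\{R(\omega,\pi)+\gamma^hq(\omega\pi)\big\}.\tag{2}$$

**Expanding a plan.** To *expand* $\omega$, run $n$ fresh episodes. Each follows $\omega$, takes $h-1$ uniformly random actions, and stops at the state $s_{(j+1)h}$. For each $\pi\in\Pi$, keep the episodes whose random actions all agree with $\pi$. Over those episodes:

- let $\hat R(\omega,\pi)$ be the average of $(1-\gamma)\sum_{t=0}^{h-1}\gamma^tr_{jh+t}$;
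- let $\hat\phi(\omega\pi)$ be the average of $\phi(s,\pi(s))$ at the final state $s$.

Empty averages are zero. A plan is expanded at most once, and later requests reuse its data. Define the score

$$S_\theta(\omega,\pi)=\hat R(\omega,\pi)+\gamma^h\langle\hat\phi(\omega\pi),\theta\rangle .$$

The estimates take finitely many values as $\pi$ varies, so the maxima below exist.

**Fitting on a core set.** Let $\mathcal Y$ be the set of plans $\omega\pi$ for which $\omega$ has been expanded. Given a core set $\mathcal C\subseteq\mathcal Y$ of expanded plans, choose weights $\rho\ge0$ of total mass at most one that maximize the determinant of

$$\Sigma=\lambda I+\sum_{y\in\mathcal C}\rho(y)\hat\phi(y)\hat\phi(y)^\top .$$

The fitted lookahead map is

$$\Psi(\theta)=\Sigma^{-1}\sum_{y\in\mathcal C}\rho(y)\hat\phi(y)\max_{\pi\in\Pi}S_\theta(y,\pi).$$

**Algorithm 1 (Fitted lookahead over plans).** Set $K=\min\{\sqrt d,1/\epsilon\}$, $\zeta=\epsilon/40$ and $\lambda=\zeta^2/B^2$. Let $h$ be the least integer with $\gamma^h\le1/(8K)$, and let $J$ be the least integer with $\gamma^{Jh}\le\epsilon/8$. The sample size $n$ is given in (3).

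Start from $\omega=\emptyset$ and $\mathcal C=\emptyset$, and repeat the following $J$ times.

1. Expand $\omega$. If $K<\sqrt d$, set $\hat\theta=0$ and go to step 4.
2. While some $y\in\mathcal Y$ has $\|\hat\phi(y)\|_{\Sigma^{-1}}>2\sqrt d$, add $y$ to $\mathcal C$, expand it, and update $\rho$ and $\Sigma$.
3. Let $\hat\theta$ be the fixed point of $\Psi$.
4. Append to $\omega$ a policy $\pi$ maximizing $S_{\hat\theta}(\omega,\pi)$.

Return the policy that follows $\omega$ and then acts arbitrarily.

### 4.2 Sample Complexity Analysis

**Theorem 4.1 (Upper bound).** *Let Assumption 2.1 hold and let $\delta\in(0,1)$. With episodic access, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. The number of transitions it samples is at most*

$$C\,\frac{d^3}{\epsilon^2}\,\Big(9\min\{\sqrt d,1/\epsilon\}\Big)^{\beta}\log^5\frac{2dB}{\epsilon\delta}.$$

The proof is in Appendix A. We note three features of the bound.

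- For $\epsilon\le d^{-1/2}$, the dependence on the accuracy is $\epsilon^{-2}$ up to logarithms, for every $\gamma$. No Bellman completeness, action gap or coverage condition is used.
- For $\epsilon>d^{-1/2}$, the algorithm reduces to policy search with reusable trajectories [8]. The new part of the bound is the other regime.
- The guarantee concerns samples. We do not know how to carry out the searches over $\Pi$ efficiently.

## 5 A Matching Lower Bound

### 5.1 Overview of the Construction

We hide a rewarding leaf in an $A$-ary tree of depth $h$. The value of a node should indicate whether the node lies on the hidden path. Nearly orthogonal features represent these indicators approximately [4]. We take the $D$-th power of an inner product in a small dimension $p$. This uses about $p^D$ features and has error about $p^{-D/2}$.

The main task is to make the representation exact without revealing the path. Three observations achieve this.

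1. If one child of every node receives a small bonus, the Bellman error at a node depends on the instance only through a pair of integers $Y$. Both are linear in the hidden variables.
2. For an integer pair $k$, we have $\mathbf 1\{Y=k\}=\max\{0,\,1-\|Y-k\|_2^2\}$. A random transition followed by one binary decision can therefore supply any small nonnegative function of $Y$, provided that quadratic payoffs are available.
3. Quadratic payoffs are supplied by further copies of the same tree.

The resulting MDP contains cycles. Going once around a cycle multiplies the required payoff by about $\gamma^{-h}p^{-D/2}\,\mathrm{poly}(p)$. For large $D$, this factor stays below one until $\gamma^{-h}$ is nearly $\sqrt d$. All the correcting transitions are the same in every instance, so they reveal nothing.

### 5.2 The Minimax Exponent

Write $\ell=4\beta\log d$, and for $\xi\in(0,1/2)$ let

$$K_\xi=\min\Big\{d^{1/2-\xi},\ \frac1{384\,\epsilon}\Big\}.$$

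**Theorem 5.1 (Lower bound).** *Suppose that $d\ge\ell^{40/\xi^2}$, $B\ge\sqrt d$ and $K_\xi\ge2$. Consider a learner that makes at most $T$ queries to a generative model. Suppose that on every MDP satisfying Assumption 2.1, it returns an $\epsilon$-optimal policy with probability at least $3/4$. Then*

$$T\ \ge\ \frac{K_\xi^{\beta}}{A\,(384\,\epsilon K_\xi)^2}\ \ge\ \frac{K_\xi^\beta}{A}.$$

*The same bound holds for finding an action with $Q^\star(s_1,a)\ge V^\star(s_1)-\epsilon$, and for estimating $V^\star(s_1)$ within $\epsilon$.*

The proof is in Appendix B. Let $\mathsf N$ be the minimax number of transitions needed to find an $\epsilon$-optimal policy with probability $3/4$ when $B=\sqrt d$, in either access model.

**Corollary 5.2.**

1. *Fix $A$ and $\gamma$. As $d\to\infty$, uniformly over $\epsilon\le d^{-1/2}$,*
$$d^{\beta/2-1-o(1)}\epsilon^{-2}\ \le\ \mathsf N\ \le\ O\big(d^{\beta/2+3}\epsilon^{-2}\log^5(d/\epsilon)\big).$$
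2. *If $\beta\to\infty$, $\log\beta=o(\log d)$ and $\epsilon=d^{-x}$ for a fixed $x>0$, then*
$$\mathsf N=\min\{\sqrt d,1/\epsilon\}^{(1+o(1))\beta}.$$
3. *For $A=2$, $\epsilon=1/768$ and some $d$ polynomial in $1/(1-\gamma)$, we have $\mathsf N\ge2^{\beta-1}=2^{\Omega(1/(1-\gamma))}$.*

*Proof.* In the first two parts, $\log\ell=o(\log d)$, so Theorem 5.1 eventually applies for every fixed $\xi$. In the first part, $K_\xi=d^{1/2-\xi}$ for large $d$. In the second, $\log A\le\beta\log2$ is of lower order than $\beta\log d$. Let $\xi\to0$ and compare with Theorem 4.1. For the third part, take $\xi=1/4$ and $d=\lceil C\beta^{641}\rceil$, so that $K_\xi=2$. ∎

The corollary has the following consequences.

- The leading exponent changes at $\epsilon=d^{-1/2}$. At coarser accuracies, exact linear features do not remove the cost $\epsilon^{-\beta}$ of searching a tree. At finer accuracies, they cap this factor at $d^{\beta/2}$.
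- A generative model does not improve the leading exponent over episodic access.
- The logarithm of the lower bound is linear in the effective horizon $1/(1-\gamma)$. In the fixed-horizon bound of [17], it grows as the square root of the horizon.

## 6 Extension to Linear State Values

Suppose now that $V^\star(s)=\langle\phi(s),\theta^\star\rangle$ for all $s$, with the same norm bounds, in place of Assumption 2.1. In view of TensorPlan [16], a lower bound of growing degree now requires a growing number of actions. Polynomially many actions are enough.

**Theorem 6.1 (Linear $V^\star$).** *Under the parameter conditions of Theorem 5.1, suppose also that $A\ge\ell^{5/\xi^2}$. For MDPs with a linear $V^\star$, each of the three tasks in Theorem 5.1 requires at least $K_\xi^{(1-\xi)\beta}/A$ queries to a generative model.*

The proof, in Appendix C, merges the correcting decisions into the actions of the tree.

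## 7 Related Work

**Lower bounds under linear realizability.** Du et al. [4] used nearly orthogonal features on a tree to prove hardness under approximate realizability. Weisz et al. [15] obtained exact realizability, including in the discounted case, with exponentially many actions. Wang et al. [14] adapted their construction to a constant action gap in the episodic setting. The idea of paying for a wrong guess with a scaled-down new round of guessing comes from [15]. Values that are polynomials in a hidden sign vector appear in [7, 17], and reducing inner products by taking powers is a standard device [1]. Our construction adds the exact correction of Section 5.1, which works with two actions and loses nothing in the leading exponent.

**Upper bounds under linear realizability.** Least-squares value iteration with a generative model has a cost of order $d^{H+1}$ in the dimension at horizon $H$ [15]. TensorPlan handles a linear $V^\star$, or a linear $Q^\star$ with deterministic transitions, at a cost polynomial in $(dH/\epsilon)^A$ [16, 17]. Kane et al. [7] give an algorithm with cost $\exp(\tilde O(\sqrt H))$ for deterministic fixed-horizon problems, which searches over blocks of steps. Theorem 4.1 concerns stochastic discounted problems and needs no simulator. It uses the growing core sets of Yin et al. [19], and it averages Bellman equations over roll-in distributions as in Jiang et al. [6].

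**Lookahead and planning.** Efroni et al. [5] analyzed policy iteration with multi-step greedy improvement. Winnicki et al. [18] showed that sufficient lookahead stabilizes least-squares value approximation. Protopapas and Barakat [13] fit lookahead targets on a Kiefer–Wolfowitz design within policy mirror descent. They assume a generative model and nearly linear lookahead values for every policy. We use the same kind of regression, with only $Q^\star$ linear. Without features, planning is possible at a cost independent of the state space [9] and polynomial in $1/\epsilon$ [2], but the degree must grow with $\beta$.

## 8 Conclusion

The sample complexity of discounted RL with a linear $Q^\star$ has degree $\frac{\log A}{2\log(1/\gamma)}+O(1)$ in the dimension, with or without a simulator. Three points remain unresolved. The additive constant is only located between $-1$ and $3$. The lower bound needs $d$ to be a large polynomial in $\beta$, and we do not treat smaller dimensions. Finally, we do not know whether a learner can attain the same exponent in running time.

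## References

[1] N. Alon. Problems and results in extremal combinatorics I. *Discrete Mathematics*, 2003.

[2] C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.

[3] S. Bubeck, R. Munos. Open loop optimistic planning. *COLT*, 2010.

[4] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

[5] Y. Efroni, G. Dalal, B. Scherrer, S. Mannor. Beyond the one-step greedy approach in reinforcement learning. *ICML*, 2018.

[6] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

[7] D. Kane, S. Liu, S. Lovett, G. Mahajan, Cs. Szepesvári, G. Weisz. Exponential hardness of reinforcement learning with linear function approximation. *COLT*, 2023.

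[8] M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.

[9] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[10] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

[11] T. Lattimore, Cs. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[12] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 2001.

[13] K. Protopapas, A. Barakat. Policy mirror descent with lookahead. *NeurIPS*, 2024.

[14] Y. Wang, R. Wang, S. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. *NeurIPS*, 2021.

[15] G. Weisz, P. Amortila, Cs. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

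[16] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, Cs. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*, 2021.

[17] G. Weisz, Cs. Szepesvári, A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*, 2022.

[18] A. Winnicki, J. Lubars, M. Livesay, R. Srikant. The role of lookahead and approximate policy evaluation in reinforcement learning with linear value function approximation. arXiv:2109.13419, 2021.

[19] D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić, Cs. Szepesvári. Efficient local planning with linear function approximation. *ALT*, 2022.

## Appendix A: Details and Proofs for Section 4

### A.1 Auxiliary Lemmas

Let $M=J+\lceil2d\log(1+1/\lambda)\rceil$. For a sufficiently large $C$, take

$$n=\Big\lceil C\zeta^{-2}A^{h-1}\big(d\log(dhA)\cdot h\log A+\log(M/\delta)\big)\Big\rceil.\tag{3}$$

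**Lemma A.1 (Few expansions).** *Algorithm 1 always expands at most $M$ plans.*

*Proof.* Suppose that step 2 adds $y$. Put $t=1/(d+1)$, multiply the old weights by $1-t$, and give weight $t$ to $y$. The resulting matrix dominates $(1-t)\Sigma+t\hat\phi(y)\hat\phi(y)^\top$, whose determinant is

$$(1-t)^d\Big(1+\tfrac1d\|\hat\phi(y)\|^2_{\Sigma^{-1}}\Big)\det\Sigma\ \ge\ \frac5e\det\Sigma\ \ge\ e^{1/2}\det\Sigma .$$

The determinant starts at $\lambda^d$. It never exceeds $(1+\lambda)^d$, because $\|\hat\phi(y)\|_2\le1$. Step 2 therefore adds at most $2d\log(1+1/\lambda)$ plans over the whole run. Step 1 expands at most $J$ more. ∎

We use the following result of Li, Long and Srinivasan [12]. Let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $k$, and let $\alpha,\delta'\in(0,1)$ and $\nu\in(0,1/2]$. Take at least $C\alpha^{-2}\nu^{-1}(k\log(1/\nu)+\log(1/\delta'))$ i.i.d. samples, with empirical mean $\hat{\mathbb E}$. Then, with probability at least $1-\delta'$,

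$$|\hat{\mathbb E}f-\mathbb Ef|\le\alpha(\hat{\mathbb E}f+\mathbb Ef+\nu)\quad\text{for all }f\in\mathcal F.\tag{4}$$

**Lemma A.2 (Accurate expansions).** *With probability at least $1-\delta$, every expanded plan $\omega$ and every $\pi\in\Pi$ satisfy*

$$|\hat R(\omega,\pi)-R(\omega,\pi)|\le\zeta,\qquad|\langle\hat\phi(\omega\pi),\theta^\star\rangle-q(\omega\pi)|\le\zeta .$$

*Proof.* Condition on the data collected before an expansion, so that $\omega$ is fixed. Let $I_\pi$ indicate that the random actions of an episode agree with $\pi$. Then $\mathbb EI_\pi=\nu:=A^{1-h}\le1/2$. Given $I_\pi=1$, the episode has the law induced by $\omega\pi$.

Let $U$ be either the discounted block reward or the value $Q^\star(s,\pi(s))$ at the final state. In both cases $|U|\le1$. Let $\mathcal F$ contain $I_\pi$ and $I_\pi(1+U)/2$ for all $\pi$ and both choices of $U$.

On any $k$ episodes, these functions depend on $\pi$ only through its actions at $kh$ states. Those actions are determined by the signs of $m\le khA^2/2$ linear forms in $\theta$. The number of sign patterns of $m$ linear forms on $\mathbb R^d$, zeros included, is at most $\sum_{i\le d}2^i\binom mi\le(2m+1)^d$. A shattered set of size $k$ thus satisfies $2^k\le3(khA^2+1)^d$. Hence $\mathcal F$ has pseudo-dimension $O(d\log(dhA))$.

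Apply (4) with $\alpha=\zeta/32$ and $\delta'=\delta/M$. Since $\mathbb Ef\le\nu$, we get $|\hat{\mathbb E}f-\mathbb Ef|\le4\alpha\nu$ for every $f\in\mathcal F$. In particular, $\hat{\mathbb E}I_\pi\ge\nu/2$. For $f=I_\pi(1+U)/2$, it follows that

$$\left|\frac{\hat{\mathbb E}f}{\hat{\mathbb E}I_\pi}-\frac{\mathbb Ef}{\nu}\right|\le\frac{|\hat{\mathbb E}f-\mathbb Ef|+|\hat{\mathbb E}I_\pi-\nu|}{\hat{\mathbb E}I_\pi}\le16\alpha .$$

So the average of $U$ over the retained episodes is within $32\alpha=\zeta$ of its mean under $\omega\pi$. By Assumption 2.1, these are the two claimed inequalities. A union bound over at most $M$ expansions finishes the proof. ∎

The lemma controls the estimated features only in the direction $\theta^\star$. This is enough because the design is built from the estimated features themselves.

**Lemma A.3 (Accurate scores).** *Suppose $K=\sqrt d$. At step 3, the map $\Psi$ has a unique fixed point. On the event of Lemma A.2, the current plan $\omega$ satisfies*

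$$\big|S_{\hat\theta}(\omega,\pi)-R(\omega,\pi)-\gamma^hq(\omega\pi)\big|\le4\zeta\quad\text{for all }\pi\in\Pi .$$

*Proof.* After step 2, every expanded plan $y$ and every $\pi$ satisfy

$$|S_\theta(y,\pi)-S_{\theta'}(y,\pi)|\le2\sqrt d\,\gamma^h\|\theta-\theta'\|_\Sigma\le\tfrac14\|\theta-\theta'\|_\Sigma .\tag{5}$$

For any function $b$ on $\mathcal C$ and any $x\in\mathbb R^d$, Cauchy–Schwarz gives $|\sum_y\rho(y)b(y)\langle\hat\phi(y),x\rangle|\le\|b\|_\infty\|x\|_\Sigma$. Equivalently,

$$\Big\|\Sigma^{-1}\sum_y\rho(y)\hat\phi(y)b(y)\Big\|_\Sigma\le\|b\|_\infty .\tag{6}$$

By (5) and (6), $\Psi$ is a $1/4$-contraction in $\|\cdot\|_\Sigma$, so it has a unique fixed point.

Now take $b(y)=\max_\pi S_{\theta^\star}(y,\pi)-\langle\hat\phi(y),\theta^\star\rangle$. By (2) and Lemma A.2, the first term is within $2\zeta$ of $q(y)$ and the second is within $\zeta$ of $q(y)$. Moreover,

$$\Psi(\theta^\star)-\theta^\star=\Sigma^{-1}\sum_y\rho(y)\hat\phi(y)b(y)-\lambda\Sigma^{-1}\theta^\star .$$

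Thus $\|\Psi(\theta^\star)-\theta^\star\|_\Sigma\le3\zeta+\sqrt\lambda B=4\zeta$, and contraction gives $\|\hat\theta-\theta^\star\|_\Sigma\le16\zeta/3$.

By (5), $S_{\hat\theta}(\omega,\pi)$ is within $2\zeta$ of $S_{\theta^\star}(\omega,\pi)$. By Lemma A.2, the latter is within $2\zeta$ of $R(\omega,\pi)+\gamma^hq(\omega\pi)$. ∎

### A.2 Proof of Theorem 4.1

Work on the event of Lemma A.2. Let $\omega_j=(\pi_1,\dots,\pi_j)$ be the plan after $j$ rounds, and set

$$\bar R=\sum_{j=0}^{J-1}\gamma^{jh}R(\omega_j,\pi_{j+1}).$$

If $K=\sqrt d$, then (2) and Lemma A.3 give

$$q(\omega_j)\le R(\omega_j,\pi_{j+1})+\gamma^hq(\omega_{j+1})+8\zeta .$$

Since $\gamma^h\le1/8$ and $|q|\le1$, unrolling this recursion yields

$$q(\emptyset)\le\bar R+\gamma^{Jh}+10\zeta .\tag{7}$$

If $K<\sqrt d$, then $J=1$ and $\pi_1$ maximizes $\hat R(\emptyset,\cdot)$. In this case

$$q(\emptyset)\le\max_\pi R(\emptyset,\pi)+\gamma^h\le\bar R+2\zeta+\gamma^h,$$

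so (7) holds again.

The returned policy $\hat\pi$ satisfies $\gamma V^{\hat\pi}(s_1)\ge\bar R-\gamma^{Jh}$. Therefore

$$\gamma\big(V^\star(s_1)-V^{\hat\pi}(s_1)\big)\le2\gamma^{Jh}+10\zeta\le\epsilon/2 .$$

As $\gamma\ge1/2$, the policy is $\epsilon$-optimal.

It remains to count transitions. Every prefix of an expanded plan is expanded, so each episode has at most $Mh$ steps. The total is at most $M^2hn$. Put $L=\log(2dB/(\epsilon\delta))$. The choice of $h$ gives $A^{h-1}\le(8K)^\beta$. Also $M=O(dL)$, and each of $h$, $h\log A$ and $\log(dhA)$ is $O(\beta L)$. Hence

$$M^2hn=O\big(d^3\beta^3L^5\epsilon^{-2}(8K)^\beta\big).$$

The theorem follows from $\beta^38^\beta\le C\,9^\beta$. ∎

## Appendix B: Details and Proofs for Section 5

### B.1 Parameters and Hidden Variables

In this appendix, $h$ is the largest integer with $\gamma^{-h}\le K_\xi$. Since $K_\xi\ge2$, we have $h\ge1$. We also have

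$$A^h\ge K_\xi^\beta/A,\qquad h\le4h\log A\le\ell,\qquad\ell>e .$$

Set

$$p=\lceil\ell^{1/\xi}\rceil,\qquad D=\Big\lfloor\frac{\log d}{\log p}\Big\rfloor-5,\qquad\alpha=p^{-(1-\xi)/2},\qquad\eta=\alpha^D .$$

**Lemma B.1.** *We have $p\ge h+2$, $D\ge1$, $p^{D+5}\le d$ and*

$$2^{16}\,h\,p^4\,\eta\,\gamma^{-h}\le1.\tag{8}$$

*Proof.* First, $p\ge\ell^2\ge h+2$ and $p\le2\ell^{1/\xi}\le\ell^{3/(2\xi)}$. The assumption on $d$ then gives

$$d^{\xi/2}\ge\ell^{20/\xi}\ge2^{16}p^8 .$$

In particular $D\ge1$. By definition, $d/p^6\le p^D\le d/p^5$, so $\eta\le p^3d^{-(1-\xi)/2}$. Since $\gamma^{-h}\le d^{1/2-\xi}$, the left side of (8) is at most $2^{16}p^8d^{-\xi/2}\le1$. ∎

The nodes of the tree are the words $u$ over $[A]$ of length $|u|\le h$. Fix vectors $v_u\in\{\pm1\}^p$ such that

$$|\langle v_u,v_{u'}\rangle|\le\alpha p\quad\text{for distinct words of the same length.}$$

Such vectors exist. For random signs, Hoeffding's inequality bounds the failure probability of one pair by $2e^{-\alpha^2p/2}\le2A^{-2h}$, because $\alpha^2p=p^\xi\ge\ell$. Each length has fewer than $A^{2h}/2$ pairs and can be treated separately.

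An *instance* is a word $u^\star\in[A]^h$ together with a sign $\sigma\in\{\pm1\}$. Its hidden variables are $z=(\sigma,x_0,\dots,x_h)$, where $x_t=v_u$ for the prefix $u$ of $u^\star$ of length $t$. Define the following polynomials in $z$:

$$X_u=\langle v_u,x_{|u|}\rangle,\qquad f_u=(X_u/p)^D,\qquad F_u=f_u+2\eta\chi_u+4\eta(h+1-|u|).$$

Here $\chi_u=1$ if $u$ ends with the letter $1$, and $\chi_u=0$ otherwise. The coefficients of these polynomials do not depend on the instance.

If $u$ is a prefix of $u^\star$, then $X_u=p$ and $f_u=1$. Otherwise $X_u\ne p$ and $|f_u|\le\eta$.

Let $\mathcal K=\{-p,\dots,p\}^2$. Define the residual $e_u$ and the pair $Y_u\in\mathcal K$ by

$$\begin{aligned}e_u&=F_u-\max_aF_{ua},&Y_u&=(X_u,X_{u1})&&\text{if }|u|<h,\\ e_u&=F_u-\mathbf 1\{u=u^\star\},&Y_u&=(X_u,X_u)&&\text{if }|u|=h.\end{aligned}$$

**Lemma B.2 (The residual depends on two integers).** *For each $u$ there is a function $\psi_u:\mathcal K\to[0,7\eta]$ such that $e_u=\psi_u(Y_u)$ in every instance.*

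*Proof.* Note that $3\eta\le1$ by (8). For $|u|<h$ there are three cases.

- If $u$ is not a prefix of $u^\star$, then $|f_{ua}|\le\eta$ for all $a$, so $a=1$ attains the maximum. Thus $e_u=f_u-f_{u1}+2\eta(1+\chi_u)\in[0,6\eta]$.
- If $u1$ is a prefix, then $a=1$ attains the maximum, and $e_u=2\eta(1+\chi_u)$.
- If $ua$ is a prefix for some $a\ne1$, then this $a$ attains the maximum, and $e_u=2\eta(2+\chi_u)$.

The pair $Y_u$ determines which case holds, and it determines $f_u$ and $f_{u1}$.

For $|u|=h$, we have $e_u=f_u\mathbf 1\{X_u\ne p\}+2\eta(2+\chi_u)\in[3\eta,7\eta]$, which is a function of $X_u$. Finally, set $\psi_u=0$ at the points of $\mathcal K$ that no instance attains. ∎

Call the sum of the absolute coefficients of a polynomial its *weight*. Weight is subadditive and submultiplicative. Let $\mathcal G$ consist of the monomials in $z$ of degree at most two and their negatives. Every polynomial of degree at most two and weight at most one lies in the convex hull of $\mathcal G$.

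For $g\in\mathcal G$, put $G_g=(1+g)/2$, which takes values in $\{0,1\}$. For $k\in\mathcal K$, define

$$W_{g,u,k}=\frac{G_g-\|Y_u-k\|_2^2}{9p^2}.$$

This polynomial has degree at most two and weight at most $(1+8p^2)/(9p^2)\le1$. Since $Y_u$ and $k$ have integer coordinates, every instance satisfies

$$\max\{W_{g,u,k},0\}=\frac{G_g\,\mathbf 1\{Y_u=k\}}{9p^2}.\tag{9}$$

### B.2 The Hard MDPs

Define the scales

$$\kappa=\frac1{2h},\qquad c_t=\frac{24\,\epsilon}{(\gamma(1-\kappa))^t},\qquad\tau=c_0\big(1+4\eta(h+1)\big),\qquad\mu=\frac{\gamma\tau}{36p^2}.$$

From $(1-\kappa)^h\ge1/2$, the choice of $h$, and (8), we have

$$c_t\le c_h\le2c_0\gamma^{-h}\le1/8\quad(0\le t\le h),\qquad c_0\le\tau\le2c_0 .\tag{10}$$

**States and rewards.** The states are:

- the initial state $s_1$;
- two absorbing states $\oplus$ and $\ominus$, with rewards $+1$ and $-1$;
- $\mathrm{entry}(g)$, for $g\in\mathcal G$;
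- $\mathrm{node}(g,u)$, for $g\in\mathcal G$ and $|u|<h$;
- $\mathrm{test}(g,u,k)$, for $g\in\mathcal G$, $|u|\le h$ and $k\in\mathcal K$.

All rewards outside $\oplus$ and $\ominus$ are zero.

**Two distributions over states.** For $x\in[-1,1]$, let $\mathrm{coin}(x)$ give $\oplus$ with probability $(1+x)/2$ and $\ominus$ otherwise.

For $W$ in the convex hull of $\mathcal G$, fix a convex representation $W=\sum_gm_gg$. The distribution $\mathrm{pay}(W)$ gives $\mathrm{entry}(g)$ with probability $m_g/2$ for each $g$. With the remaining probability $1/2$, it draws from $\mathrm{coin}(-\tau/2)$.

**Transitions at the initial and test states.** Action $1$ draws the next state from $\mathrm{pay}(\sigma)$ at $s_1$, and from $\mathrm{pay}(W_{g,u,k})$ at $\mathrm{test}(g,u,k)$. In $\mathrm{pay}(\sigma)$, the symbol $\sigma$ denotes the formal monomial, so this distribution does not depend on the instance. All other actions at these states draw from $\mathrm{coin}(0)$.

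**Transitions in the trees.** Give every action at $\mathrm{entry}(g)$ the label $(g,\emptyset)$. Give action $a$ at $\mathrm{node}(g,u)$ the label $(g,ua)$. The next state after an action labelled $(g,u)$ is drawn from the following mixture.

1. If $|u|<h$, move to $\mathrm{node}(g,u)$ with probability $1-\kappa$. If $|u|=h$, draw with probability $1/2$ from
$$\mathrm{coin}\big(2c_hG_g\mathbf 1\{u=u^\star\}/\gamma\big),\tag{11}$$
where $G_g$ is evaluated at the hidden variables of the instance.
2. For each $k\in\mathcal K$, move to $\mathrm{test}(g,u,k)$ with probability $c_{|u|}\psi_u(k)/(\gamma\mu)$.
3. With the remaining probability, draw from $\mathrm{coin}(0)$.

By (10), the bias in (11) is at most $1/2$. By (8) and (10), the total probability in item 2 is at most

$$9p^2\cdot7\eta\cdot\frac{36p^2c_h}{\gamma^2\tau}\ \le\ 18144\,p^4\eta\gamma^{-h}\ \le\ \kappa\ \le\ \tfrac12.\tag{12}$$

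So the mixture is well defined. Call this MDP $\mathcal M_{u^\star,\sigma}$. Its only dependence on the instance is through (11).

**Lemma B.3 (Optimal values).** *In $\mathcal M_{u^\star,\sigma}$, the function $Q^\star$ is as follows.*

| State-action pair | $Q^\star$ |
|---|---|
| any action at $\oplus$ or $\ominus$ | $+1$ or $-1$, respectively |
| an action labelled $(g,u)$ | $c_{\lvert u\rvert}G_gF_u$ |
| action $1$ at $\mathrm{test}(g,u,k)$ | $\gamma\tau W_{g,u,k}/4$ |
| action $1$ at $s_1$ | $\gamma\tau\sigma/4$ |
| any other action | $0$ |

*Proof.* Let $Q$ be the function in the table and let $V=\max_aQ(\cdot,a)$. It suffices to check (1).

The equation holds at $\oplus$ and $\ominus$, and the mean of $V$ under $\mathrm{coin}(x)$ is $x$. This verifies the first and last rows.

Since $f_\emptyset=1$, we have $V(\mathrm{entry}(g))=\tau G_g$. The mean of $V$ under $\mathrm{pay}(W)$ is therefore

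$$\frac{\tau(1+W)}4-\frac\tau4=\frac{\tau W}4 .$$

This verifies the third and fourth rows.

Now consider an action labelled $(g,u)$. For $|u|<h$, we have $V(\mathrm{node}(g,u))=c_{|u|+1}G_g\max_aF_{ua}$, because $G_g\ge0$. After discounting, item 1 contributes $c_{|u|}G_g\max_aF_{ua}$. For $|u|=h$, it contributes $c_hG_g\mathbf 1\{u=u^\star\}$. In both cases the contribution equals

$$c_{|u|}G_g(F_u-e_u).$$

By (9), $V(\mathrm{test}(g,u,k))=\mu G_g\mathbf 1\{Y_u=k\}$. By Lemma B.2, item 2 therefore contributes

$$\sum_kc_{|u|}\psi_u(k)\,G_g\mathbf 1\{Y_u=k\}=c_{|u|}G_ge_u .$$

Item 3 contributes zero. The sum is $c_{|u|}G_gF_u$, which verifies the second row. ∎

**Lemma B.4 (Realizability).** *All the MDPs $\mathcal M_{u^\star,\sigma}$ satisfy Assumption 2.1 with one common feature map and $B=\sqrt d$.*

*Proof.* Each entry of the table is a polynomial in $z$ whose coefficients do not depend on the instance. Every monomial that occurs is a product of two factors. The first is a monomial of degree at most two. The second is either $1$ or a monomial of degree $D$ in a single block $x_t$.

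There are at most $((h+1)p+2)^2\le p^4$ choices for the first factor, and at most $1+(h+1)p^D\le p^{D+1}$ for the second. So at most $p^{D+5}\le d$ monomials occur.

Let $\phi(s,a)$ be the vector of coefficients, and let $\theta^\star$ be the vector of monomial values, both padded with zeros. Then $\|\theta^\star\|_2\le\sqrt d$. By (8), $F_u$ has weight at most two. By (10), every entry of the table then has weight at most one, so $\|\phi(s,a)\|_2\le1$. ∎

### B.3 End of the Proof of Theorem 5.1

At $s_1$, action $1$ has value $\gamma\tau\sigma/4$ and all other actions have value zero. Moreover, $\gamma\tau/4\ge3\epsilon$.

An $\epsilon$-optimal policy must therefore take action $1$ first with probability at least $2/3$ if $\sigma=1$, and at most $1/3$ if $\sigma=-1$. An $\epsilon$-optimal action, or an $\epsilon$-accurate estimate of $V^\star(s_1)$, also determines $\sigma$. In each task, the learner thus identifies $\sigma$ with probability at least $3/4$.

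Let $\mathcal M_0$ be the MDP in which every coin (11) is fair. Run the learner on $\mathcal M_0$ with the common feature map, stopping it after $T$ queries. This run is well defined even if $\mathcal M_0$ violates Assumption 2.1.

For a leaf $u$, let $T_u$ count the queries to actions with a label of the form $(g,u)$. Since $\sum_uT_u\le T$, some leaf $u^\star$ has

$$\mathbb E_0T_{u^\star}\le T/A^h .$$

Let $\mathbb P_0$ and $\mathbb P_\pm$ be the laws of the interaction under $\mathcal M_0$ and $\mathcal M_{u^\star,\pm1}$. The kernels differ only at actions labelled $(g,u^\star)$. There, one mixture component of mass $1/2$ changes from $\mathrm{coin}(0)$ to $\mathrm{coin}(x)$, where

$$0\le x\le4c_h\le b:=192\,\epsilon K_\xi\le\tfrac12 .$$

By convexity, the Kullback–Leibler divergence of one such query is at most $-\frac14\log(1-b^2)\le b^2/2$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\pm)\le\frac{Tb^2}{2A^h}.$$

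Because the learner identifies $\sigma$, the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is at least $1/2$. One of them is therefore at distance at least $1/4$ from $\mathbb P_0$. By Pinsker's inequality, the corresponding divergence is at least $1/8$. Hence

$$T\ \ge\ \frac{A^h}{4b^2}\ \ge\ \frac{K_\xi^\beta}{A\,(384\,\epsilon K_\xi)^2}.$$

The second inequality of the theorem follows from $384\,\epsilon K_\xi\le1$. ∎

## Appendix C: Details and Proofs for Section 6

Keep all the parameters and scales of Appendix B, but use words over $[A']$, where $A'=\lfloor A/|\mathcal K|\rfloor$. We have

$$2|\mathcal K|\le18p^2\le\ell^{5/\xi}\le A^\xi ,$$

so $A'\ge A^{1-\xi}\ge2$. The vectors $v_u$ still exist, and Lemma B.2 is unchanged.

The states are now $s_1$, $\oplus$, $\ominus$ and $\mathrm{node}(g,u)$ for $|u|\le h$. In the definition of $\mathrm{pay}$, read $\mathrm{entry}(g)$ as $\mathrm{node}(g,\emptyset)$. The states $s_1$, $\oplus$ and $\ominus$ behave as before.

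The actions at $\mathrm{node}(g,u)$ are the pairs $(a,k)\in[A']\times\mathcal K$, and any surplus actions duplicate one of these. Action $(a,k)$ draws the next state from the following mixture.

1. If $|u|<h$, move to $\mathrm{node}(g,ua)$ with probability $1-\kappa$. If $|u|=h$, draw from the coin (11) with probability $1/2$.
2. Draw from $\mathrm{pay}(W_{g,u,k})$ with probability $c_{|u|}\psi_u(k)/\mu$. This probability is at most $\kappa$ by (12).
3. With the remaining probability, draw from $\mathrm{coin}(0)$.

We claim that

$$V^\star(\mathrm{node}(g,u))=c_{|u|}G_gF_u,\qquad V^\star(s_1)=\gamma\tau(1+\sigma)/8 .$$

Under these candidate values, $\mathrm{pay}(W)$ again has mean $\tau W/4$, which verifies the Bellman equation at $s_1$. At $\mathrm{node}(g,u)$ with $|u|<h$, action $(a,k)$ has backed-up value

$$c_{|u|}\Big(G_gF_{ua}+\psi_u(k)\big(G_g-\|Y_u-k\|_2^2\big)\Big).$$

For $|u|=h$, the same formula holds with $F_{ua}$ replaced by $\mathbf 1\{u=u^\star\}$.

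The second summand equals $G_ge_u\ge0$ when $k=Y_u$, and it is nonpositive otherwise. The maximum over $(a,k)$ is therefore $c_{|u|}G_gF_u$. This proves the claim.

As in Lemma B.4, $V^\star$ is linear in a common feature map of dimension at most $d$, with the required norm bounds. The MDP differs from its version with fair coins only at the states $\mathrm{node}(g,u^\star)$. The argument of Appendix B.3 applies with $T_u$ counting the queries at the states $\mathrm{node}(g,u)$. It gives

$$T\ \ge\ (A')^h\ \ge\ \big(K_\xi^\beta/A\big)^{1-\xi}\ \ge\ K_\xi^{(1-\xi)\beta}/A,$$

which proves Theorem 6.1. ∎
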